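# Parametric min-max optimization: Θ(n²) worst-case breakpoints for single-crossing costs and o(n²) for increasing differences

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a combinatorial optimization problem with a min-max objective on $n$ elements, and let all element costs change continuously with one parameter. We ask how often the bottleneck element, and the optimal solution, can be forced to change. If the costs are single-crossing, so that two elements exchange their order at most once, we show that the worst case is $\Theta(n^2)$. In geometric terms, an arrangement of $n$ pseudolines can contain a monotone path with $\Omega(n^2)$ turns. This closes the gap left by Matoušek's $\Omega(n^2/\log n)$ bound of 1991. If the costs have increasing differences, so that the difference of any two is monotone, we show that the worst case is $o(n^2)$ and $\Omega(n^2/\log^8 n)$. The lower bounds use specially constructed solution sets and nonlinear costs, and the $o(n^2)$ bound comes with no explicit rate.

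## 1. Introduction

An optimal solution is useful only for as long as the problem data leave it optimal. When a single cost changes, this range is described by the tolerances of the element concerned. Ramaswamy, Chakravarti and Ghosh [17] characterized these tolerances for generic problems with min-max objectives. They showed that, under mild assumptions, computing them is polynomially equivalent to optimization. When all costs drift together with a parameter, one interval of optimality follows another, and the basic question is how many there can be. We study this question in the generic setting of [17].

For min-sum objectives the question has been examined one problem at a time. Gusfield [11] and Carstensen [3] treated path and flow problems in the early 1980s, and Dey [4] and Eppstein [8] obtained matching bounds for matroids in 1998.

For min-max objectives the optimal value is always the cost of one element. Its graph is therefore a monotone path in the arrangement of the cost curves. The problem of bounding the number of turns of such a path among $n$ straight lines appears in Edelsbrunner and Guibas [6]. In 1991 Matoušek [13] obtained $\Omega(n^{5/3})$ turns for lines and $\Omega(n^2/\log n)$ turns for pseudolines, that is, curves any two of which cross once.

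Later publications concentrate on lines. Radoičić and Tóth [16] raised the lower bound to $\Omega(n^{7/4})$, and Balogh et al. [2] raised it to $n^{2-O(1/\sqrt{\log n})}$. Dumitrescu [5] proved subquadratic upper bounds for lines with few slopes, and Zanotti [20] carried the bound of [2] over to several parameters. We know of no improvement of Matoušek's bound for pseudolines, which leaves open whether a path can turn at a fixed fraction of all crossings.

We use the following definitions.

**Definition 1** A *parametric min-max instance* $I=(G,F,c)$ consists of a ground set $G=\{1,\dots,n\}$, a nonempty collection $F$ of nonempty subsets of $G$ called solutions, and continuous costs $c_e(t)$ on a compact interval. Its *optimal value function* is
$$z(t)=\min_{f\in F}\ \max_{e\in f}\ c_e(t).$$

We refer to $t$ as time, and identify an element with the graph of its cost.

**Definition 2** The costs are *single-crossing* if the sign of $c_j-c_i$ is nondecreasing in $t$ whenever $i<j$. They have *increasing differences* if $c_j-c_i$ itself is nondecreasing whenever $i<j$.

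These are the usual ordinal and cardinal conditions of monotone parametric optimization (see Milgrom and Shannon [14] and Topkis [18]). The first corresponds to pseudolines. The second, which is stronger, corresponds to the approaching pseudolines of Felsner et al. [9]. Linear costs, numbered by slope, satisfy both.

**Definition 3** The *number of breakpoints* $b(I)$ is the least number of points that cut the parameter interval into closed pieces, on each of which $z$ equals a single $c_e$. The *number of reoptimizations* $r(I)$ is the least number of points that cut it into closed pieces, on each of which a single solution is optimal.

In Section 2 we characterize optimal value functions. In Section 3 we show that for single-crossing costs the largest possible values of $b(I)$ and $r(I)$ are $\Theta(n^2)$ (Theorem 1). In Section 4 we show that for increasing differences they are $\Omega(n^2/\log^8 n)$ and $o(n^2)$ (Theorems 2 and 3). The two conditions thus lead to different orders of growth. Section 5 contains concluding remarks. The following instance will serve as an illustration.

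**Example 1.** Let $c_1(t)=3-t$, $c_2(t)=2$ and $c_3(t)=t-1$ on $[0,4]$, and let $F$ consist of all two-element sets. Then $z$ follows $c_2,c_1,c_3,c_2$ in turn, changing at $t=1,2,3$. The optimal solutions are $\{2,3\}$ on $[0,1]$, $\{1,3\}$ on $[1,3]$ and $\{1,2\}$ on $[3,4]$. So $b(I)=3$ and $r(I)=2$.

## 2. Characterization of $z(t)$ for the min-max objective

In this section the costs are single-crossing. A *monotone path*, or simply a *path*, is a continuous function $\gamma$ made up of finitely many pieces of the cost curves. If distinct curves have only finitely many common points, a *turn* is a point where $\gamma$ moves from one curve to another. The turn is *descending* if the new curve has the smaller number.

**Proposition 1 (Extreme curves)** *Let $e$ be the highest-numbered curve used by a path $\gamma$ on $[s,t]$. Then the sign of $c_e-\gamma$ is nondecreasing on $[s,t]$. In particular, $c_e(s)\le\gamma(s)$ and $c_e(t)\ge\gamma(t)$. The reverse statements hold for the lowest-numbered curve.*

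PROOF. On each piece, $c_e-\gamma=c_e-c_i$ for some $i\le e$. Also, $c_e-\gamma$ vanishes somewhere in $[s,t]$. □

For linear costs the next characterization is known (see Ovchinnikov [15]).

**Proposition 2 (Optimal value functions)** *A function is the optimal value function for some $F$ if and only if it is a path. Moreover, $b(I)$ and $r(I)$ are at most $\binom n2$.*

PROOF. For each pair of curves that meet, cut the interval at one meeting point. On each resulting piece, one ordering of the elements sorts the costs throughout. Hence one solution is optimal there, with one bottleneck element. This proves the bounds and shows that $z$ is a path.

Conversely, given a path $\gamma$, let $F$ consist of the sets $f_s=\{e: c_e(s)\le\gamma(s)\}$. By Proposition 1, applied between $s$ and $t$, every $f_s$ costs at least $\gamma(t)$ at time $t$. The solution $f_t$ costs exactly $\gamma(t)$. So $z=\gamma$. □

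Each $f_s$ is an initial segment of one of $O(n^2)$ orderings. The instances obtained in this way therefore have polynomially many solutions, and are easy to solve for any fixed $t$.

We call an arrangement *simple* if the costs are defined on all of $\mathbb R$, any two curves meet exactly once and cross there, and all crossings occur at different times. The crossings are its *vertices*, and they cut the curves into *edges*. Let $t_{ij}$ be the time at which $i$ and $j$ cross. Then
$$t_{ik}\text{ lies between }t_{ij}\text{ and }t_{jk}\qquad(i<j<k),\tag{1}$$
since $c_k<c_j<c_i$ before both of the latter times and $c_i<c_j<c_k$ after both.

**Proposition 3 (Reoptimizations)**

1. *If distinct curves have only finitely many common points, then $b(I)$ is the number of turns of $z$, and $r(I)$ is at least the number of descending turns.*
2. *If the costs are restrictions of a simple arrangement, then $r(I)\le b(I)+n\sqrt{b(I)+1}$.*

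PROOF. 1. The first claim is immediate. If one solution is optimal throughout a neighborhood of a turn, then $z$ is an upper envelope there. An upper envelope has no descending turn.

2. Consider a piece on which $z=c_e$. Suppose that $p$ curves cross $e$ upwards in its interior and $q$ cross it downwards.

Between upward crossings the set $\{i: c_i(t)\le c_e(t)\}$ only grows, so an optimal solution stays optimal. Hence $p$ further cuts suffice on this piece. By reversing time, $q$ cuts also suffice.

By (1) the piece contains at least $pq$ vertices in its time span. So a piece spanning $X$ vertices needs at most $\sqrt X$ cuts. We sum over the $b(I)+1$ pieces and apply the Cauchy–Schwarz inequality. □

## 3. Complexity of parametric analysis for single-crossing costs

We describe arrangements by sequences of transpositions, as in Goodman and Pollack [10]. A *word* is a sequence of letters with integer labels. A *swap* exchanges two adjacent letters of which the left one has the strictly larger label. We write $W\to W'$ if swaps transform the label sequence $W$ into the label sequence $W'$.

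Perform one swap per unit of time, let the cost of a letter be its position, and interpolate linearly. If the letters are numbered in nondecreasing order of label, these costs are single-crossing. Letters with equal labels never change their relative order.

**Example 2. (running example)** Listing the elements of Example 1 from cheapest to dearest gives $321\to312\to132\to123$. The turns at the first and last swaps are descending, in agreement with $r(I)=2$.

We first show that paths which do not overlap in time can be joined with few new letters.

**Lemma 1** *Suppose that a transformation $W\to W'$ carries $B$ paths on non-overlapping time intervals with integer endpoints. Let the label $h$ be larger, and the label $l$ smaller, than all labels in $W$. Then there is a transformation*
$$h^B\,W\,l^B\ \to\ l^B\,W'\,h^B$$
*with a single path that contains all the given turns. This path uses only the new letters and the letters of the given paths.*

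PROOF. We maintain a word of the form $l^s h^{B-s}W''l^{B-s}h^s$, where $W''$ is the current state of the given transformation.

Just before each given path starts, interrupt that transformation. Move the last letter of $h^{B-s}$ to the right past $W''$ and $l^{B-s}$. Then move the first letter of $l^{B-s}$ to the left past $W''$ and the remaining $h^{B-s-1}$. This increases $s$ by one.

One of these two letters sweeps through $W''$ upwards and the other downwards. By following the appropriate one, a path can get from any letter of $W''$ to any other. At all other times between the given paths, the joined path stays on its current letter. □

We call $(U,V)$ a *$T$-pair* if some transformation $UV\to VU$ carries a path with at least $T$ descending turns. Such a transformation can be repeated, since $U^mV^m\to V^mU^m$ consists of $m^2$ successive copies of it. Joining their paths by Lemma 1 destroys the form $UV\to VU$. The following algorithm restores that form.

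**Algorithm GROW_PAIR**
**Input:** A $T$-pair $(U,V)$
**Output:** A $16T$-pair $(U',V')$

```
begin
    choose a label h above, and a label l below, all labels in UV;
    P ← U^4;   Q ← V^4;   H ← h^16;   L ← l^16;
    U' ← P H P Q;
    V' ← L P Q;
    return (U', V');
end.
```

**Lemma 2** *Algorithm GROW_PAIR returns a $16T$-pair.*

PROOF. The transformation $PQ\to QP$ carries 16 successive paths with $T$ descending turns each. By Lemma 1, $HPQL\to LQPH$ carries one path with $16T$ descending turns. Now
$$U'V'=P\,(HPQL)\,PQ\ \to\ P\,(LQPH)\,PQ\ \to\ LPQ\,PHPQ=V'U',$$
where the second step moves $L$ to the left past $P$. □

Let $U_0$ and $V_0$ be single letters with labels 1 and 0. They form a 1-pair. After $k$ calls to GROW_PAIR we have a $16^k$-pair $(U_k,V_k)$.

These words are much longer than $4^k$, so one copy of $U_kV_k\to V_kU_k$ does not give a quadratic bound. We will instead find many copies that use largely the same letters.

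Let $u_k$ and $v_k$ be the vectors that count the letters of each label in $U_k$ and $V_k$. Writing $\mathbf e_h$ and $\mathbf e_l$ for the unit vectors of the new labels, we have
$$\begin{pmatrix}u_{k+1}\\ v_{k+1}\end{pmatrix}=4M\begin{pmatrix}u_k\\ v_k\end{pmatrix}+16\begin{pmatrix}\mathbf e_h\\ \mathbf e_l\end{pmatrix},\qquad M=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad M^{-1}=\begin{pmatrix}1&-1\\-1&2\end{pmatrix}.$$
The essential point is that $M^{-1}$ is an integer matrix. We may therefore define integer combinations $x_k,y_k$ of $u_k,v_k$ by
$$\begin{pmatrix}x_k\\ y_k\end{pmatrix}=M^{-k}\begin{pmatrix}u_k\\ v_k\end{pmatrix}.$$

**Example 3.** With the labels in the order $-1,0,1,2$, we have $u_1=(0,4,8,16)$ and $v_1=(16,4,4,0)$. Then $x_1=(-16,0,4,16)$ and $y_1=(32,4,0,-16)$. On the two original labels, $x_1$ and $y_1$ are just $4u_0$ and $4v_0$.

**Lemma 3** *In the $\ell_1$ norm, $\|x_k\|+\|y_k\|\le 98\cdot4^k$ and $\|u_k\|+\|v_k\|\le 98\cdot12^k$.*

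PROOF. Each of $M$ and $M^{-1}$ multiplies the sum of the two norms by at most 3. So $s_k=\|x_k\|+\|y_k\|$ satisfies $s_0=2$ and $s_{k+1}\le4s_k+32\cdot3^{k+1}$. Hence
$$s_k/4^k\le 2+32\sum_{j\ge1}(3/4)^j=98.$$
Multiplication by $M^k$ gives the second bound. □

**Theorem 1** *For every $n\ge198$ there is an instance with $n$ single-crossing costs for which $b(I)$ and $r(I)$ are at least $(n/2376)^2$. Hence the worst case of each is $\Theta(n^2)$.*

PROOF. Fix $k$, omit it as a subscript, and put $q=3^k$. Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be the rows of $M^{-k}$. The $q^2$ integer pairs
$$(a,b)=(a_0,b_0)+i(\alpha,\beta)+j(\alpha',\beta'),\qquad 0\le i,j<q,\tag{2}$$
are distinct. Choose $a_0$, $b_0$ and $m$ so that they all lie in $\{0,\dots,m-1\}^2$.

Transform $U^mV^m$ into $V^mU^m$ by $m^2$ successive copies of $UV\to VU$. For each $(a,b)\in\{0,\dots,m-1\}^2$, exactly one copy takes place with $a$ factors $U$ and $b$ factors $V$ to its left. Select the copies given by (2).

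Fix a label $\lambda$, and rank the letters with this label from left to right. The ranks never change. The copy $(a,b)$ involves the $u_\lambda+v_\lambda$ ranks that follow the rank
$$au_\lambda+bv_\lambda=a_0u_\lambda+b_0v_\lambda+ix_\lambda+jy_\lambda .$$
So the selected copies together involve at most $q(|x_\lambda|+|y_\lambda|)+u_\lambda+v_\lambda$ letters with label $\lambda$. By Lemma 3, the total over all labels is at most $196\cdot12^k$.

Join the paths of the selected copies by Lemma 1, using $2q^2$ new letters. Delete every curve that the joined path does not use. At most $198\cdot12^k$ curves remain, and the path has at least $q^2\cdot16^k=(12^k)^2$ descending turns.

Finally, take the largest $k$ with $198\cdot12^k\le n$, so that $12^k>n/2376$. Pad the ground set with curves lying above all the others. Propositions 2 and 3 complete the proof. □

Pairs of curves that do not cross can be made to cross before the start or after the end of the interval. We thus obtain the following corollary.

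**Corollary 3.1** *The maximum number of turns of a monotone path in an arrangement of $n$ pseudolines is $\Theta(n^2)$.*

## 4. Complexity of parametric analysis for increasing differences

The construction of Section 3 moves a few curves while all others wait, which increasing differences do not permit. We first show that this restriction costs at most a polylogarithmic factor. Repeating small copies of a path and joining them by steep lines is the approach of [2, 13, 16]. Here we also let the slopes vary with time.

**Theorem 2** *There are instances with $n$ costs having increasing differences for which $b(I)$ and $r(I)$ are $\Omega(n^2/\log^8n)$.*

PROOF. We use costs $o+\xi_\lambda(t)$ on $[0,1]$, where $\lambda$ is an integer label and the offset $o$ ranges over a finite set $O_\lambda$. The functions $\xi_\lambda$ are piecewise linear with $\xi_\lambda(0)=0$, and $\xi_{\lambda'}-\xi_\lambda$ is strictly increasing for $\lambda<\lambda'$. We begin with two crossing lines, labeled 0 and 1, and one descending turn.

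*One step.* Given $m$, list the pairs $(a,b)\in\{0,\dots,m-1\}^2$ with $a$ running fastest. Put
$$P_\lambda(a,b)=(1+\eta\lambda)(a+\lambda b).$$
From one pair to the next, $P_\lambda$ changes by $1+\eta\lambda$ or by $(1+\eta\lambda)(\lambda-m+1)$. For small $\eta>0$, both expressions increase strictly with $\lambda$ over the labels in use.

Give the pairs successive disjoint time intervals. During the interval of $(a,b)$, let the new function of label $\lambda$ run through $P_\lambda(a,b)+\delta\xi_\lambda$, and interpolate linearly in the gaps. For small $\delta>0$ the differences remain strictly increasing.

The new offsets are the numbers $\delta o-P_\lambda(a,b)$. There are at most $(1+|\lambda|)m|O_\lambda|$ of them with label $\lambda$. Each of the $m^2$ intervals contains a scaled copy of the old path.

Introduce a new largest and a new smallest label, with functions $\Lambda t$ and $-\Lambda t$ for very large $\Lambda$. At most one line with one of these labels is needed in each gap to join the copies. The number of descending turns is multiplied by at least $m^2$.

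*Iteration.* Perform at most $K$ steps, with parameters $m_1,m_2,\dots$. Put $N_j=m_1\cdots m_j$ and $B=2^K$, and let $N$ be the final product. The path has at least $N^2$ descending turns. Step $j$ introduces at most $m_j^2$ lines, whose labels satisfy $|\lambda|\le j+1$. So the final number of curves is at most
$$N\Big(2B+\sum_j\frac{m_j}{N_{j-1}}(j+2)^K\Big).\tag{3}$$

Let $\phi_0=0$, $\phi_1=\phi_2=1,\dots$ be the Fibonacci numbers. Take $m_j=B^{\phi_j}$, except that the last parameter may be smaller. Since $\phi_1+\dots+\phi_{j-1}=\phi_{j+1}-1$, the $j$th term of the sum is at most
$$B^{\,1-\phi_{j-1}+\log_2(j+2)}\le B^{2.6}.$$
So (3) is at most $(K+2)B^{2.6}N$.

Given a large $n$, let $K$ be the least integer with $\phi_K\ge\log_2n$. Then $B=O((\log n)^{1.45})$. As $B^{\phi_K}\ge n$, we can stop within $K$ steps with $N$ between $\frac12n/((K+2)B^{2.6})$ and $n/((K+2)B^{2.6})$. There are then at most $n$ curves, and $N^2=\Omega(n^2/\log^8n)$. We pad with further offsets and apply Propositions 2 and 3. □

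We next show that some loss is unavoidable. Assume, for a contradiction, that there is a sequence of simple arrangements with $n\to\infty$ in which

- every $c_j-c_i$ with $i<j$ is strictly increasing and onto $\mathbb R$, and
- some path has at least $\varepsilon n^2$ turns, for a fixed $\varepsilon>0$.

The plan is to show that the path keeps returning to the same curves, so that neighboring crossings occur in quick succession. An area estimate then shows that increasing differences do not allow this.

We pass to the ultraproduct of the sequence along a nonprincipal ultrafilter (see Elek and Szegedy [7] for this method in combinatorics). A vertex, curve or time now means a sequence of such objects, one from each arrangement. A statement about finitely many of them holds if it holds on a set of indices in the ultrafilter. The word "finite" and the integers $C,K,L,R,k,\rho$ keep their ordinary meaning. A *flag* is a vertex together with one of its two curves. We use two standard results.

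**(L)** (Loeb [12].) The ultraproduct of a sequence of finite sets carries a probability measure $\mu$. A set given by a sequence of subsets has measure equal to the limit of their densities. Sequences of permutations preserve $\mu$, and sequences of nonnegative integer functions with bounded means give integrable functions.

**(B)** (Birkhoff's theorem, see [19].) For an invertible measure-preserving map, the forward and backward orbit averages of an integrable function $g$ converge almost everywhere to a common limit, whose integral is that of $g$. If $g\ge0$, the limit is positive at almost every point whose orbit meets $\{g>0\}$.

We apply these to vertices and flags. Our maps are the passage to the next vertex in time, to the next flag along a curve, and to the other flag at a vertex, together with the grid shifts defined below. We close them up cyclically, which affects only a null set. There are countably many such maps. So a property that holds almost everywhere may be assumed at all points reached from a given point by finitely many of them. All sets below arise by countable operations from the sets in (L), and are therefore measurable.

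Two vertices are *near* if they are joined by finitely many edges. In that case only finitely many curves separate them. Two vertices are *contemporary* if finitely many vertices lie between them in time. Contemporary vertices on a common curve are near. By assumption, the turns have positive measure.

**Lemma 4** *For almost every turn $v$, each curve through $v$ carries both an earlier and a later turn contemporary with $v$.*

PROOF. The *level* of a curve or of the path is the number of curves below it. The level of the path changes by at most one at each vertex. By (B), over a window of $L$ successive vertices starting at $v$, it changes by $d(v)L+o(L)$ for some $d(v)$. We first show that $d(v)=0$ for almost every turn.

Let $Z_K$ be the set of vertices $w$ lying on a curve whose closest turn to $w$, in the time order of all vertices, is at a finite distance of at least $K$. These sets decrease to the empty set, so $\mu(Z_K)\to0$.

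Suppose that $v$ is a turn with $d(v)>0$. Let $e$ be the highest-numbered curve used by the path in the window. By Proposition 1, the level of $e$ rises at least as much as that of the path. So $e$ contains at least $d(v)L-o(L)$ vertices of the window.

The same proposition shows that, within the window, the path meets $e$ in a single interval. Since the window contains a turn, $e$ carries one or two of its turns. Hence all but at most $6K$ of the vertices of the window on $e$ belong to $Z_K$. If $d(v)<0$, we use the lowest-numbered curve instead.

In both cases $Z_K$ has density at least $|d(v)|$ along the orbit of $v$. So the integral of $|d|$ over the turns is at most $\mu(Z_K)$ for every $K$, and is zero.

Now suppose that the turns lying on a curve with no later contemporary turn have positive measure. Choose one, $v$, with $d(v)=0$, along whose orbit they have density $\theta>0$. Its window of length $L$ yields $(\theta+o(1))L$ distinct curves, each of which at some moment has level within $o(L)$ of the initial level of the path.

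At the end of the window these curves have distinct levels. Their level changes therefore total $\Omega(L^2)$. But $L$ vertices produce only $2L$ level changes, a contradiction. Earlier turns are treated by reversing time. □

**Lemma 5** *There is a partition of $G$ into consecutive blocks $E_1<\dots<E_7$ such that, for a set of turns $v$ of positive measure, there are curves $e_s\in E_s$ with the following properties.*

1. *All their mutual crossings are near $v$ and contemporary with $v$.*
2. *Every vertex of $e_4$ near $v$ is contemporary with $v$.*

PROOF. Call a curve *active* if it carries a turn near $v$ and contemporary with $v$. For almost every turn $v$, Lemma 4 applies to all contemporary turns. An active curve then carries infinitely many such turns in each direction. So all its vertices near $v$ are contemporary with $v$.

Consider a contemporary turn at which the path leaves an active curve $e$, and the next point at which it meets $e$. In between, the path stays on one side of $e$. Hence one end of this excursion lies on a curve numbered higher than $e$, and the other on a curve numbered lower. Both curves carry a turn of the excursion, so both are active.

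Starting with a curve $e_4$ through $v$, we thus obtain active curves $e_1<\dots<e_7$ whose consecutive crossings are contemporary with $v$. By (1), all their crossings are contemporary with $v$, and hence near $v$.

At almost every vertex, the limits of $e/n$ for its two curves differ. So we can separate $e_1,\dots,e_7$ by cuts at six rational multiples of $n$. There are countably many choices of cuts, and one of them serves a set of positive measure. □

Fix this partition. Put $\mathcal A=E_1\cup E_2$ and $\mathcal D=E_6\cup E_7$, and call the remaining curves *inner*. Let $A_i(t)$ be the $i$th smallest cost in $\mathcal A$, and $D_j(t)$ the $j$th largest cost in $\mathcal D$.

We take as our new time parameter the difference between the highest-numbered and the lowest-numbered inner cost. Increasing differences then give the following property.

**(S)** The difference of two inner costs changes at a rate of at most 1. Every $D_j-A_i$ increases at a rate of at least 1.

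Moreover, $c_e-A_i$ and $D_j-c_e$ are strictly increasing for every inner curve $e$.

The graphs of $A_i$ and $D_j$ cross at one vertex, which we call the *grid vertex* $(i,j)$. Each crossing of $\mathcal A$ with $\mathcal D$ arises exactly once in this way, and its time increases strictly with both $i$ and $j$. Shifting $(i,j)$ by an integer vector preserves $\mu$.

For a grid vertex $x=(i,j)$, let $T_x(a,b)$ be the time of $x+(a,b)$, and put
$$\tau_x(s)=T_x(s,s),\qquad \Delta_x(\rho)=\tau_x(\rho)-\tau_x(-\rho),$$
$$B_x(\rho)=\{(t,y):\ A_{i-\rho}(t)\le y\le A_{i+\rho}(t),\ \ D_{j+\rho}(t)\le y\le D_{j-\rho}(t)\}.$$
The *box* $B_x(\rho)$ is connected, and its time span is $[\tau_x(-\rho),\tau_x(\rho)]$. We omit the subscript $x$ when it is clear.

**Lemma 6** *There are an integer $C\ge2$ and a shift-invariant set $Y$ of grid vertices with $\mu(Y)>0$ such that every $x\in Y$ satisfies the following.*

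1. *Every $x+w$ with $w\in\mathbb Z^2$ is contemporary with $x$.*
2. *For all large $\rho$, both $T(C\rho,-\rho)$ and $T(-\rho,C\rho)$ are at least $\tau(\rho)$, and both $T(-C\rho,\rho)$ and $T(\rho,-C\rho)$ are at most $\tau(-\rho)$.*
3. *For all large $\rho$, any vertical segment in $B(\rho)$ at time $t$ has length at most $\min\{t-\tau(-C\rho),\ \tau(C\rho)-t\}$.*

PROOF. Let $x$ be the crossing of $e_2$ and $e_6$ in Lemma 5. We prove the three statements for almost every such $x$, with $C$ depending on $x$. Some value of $C$ then serves a set of positive measure. By the monotonicity of $T$, the statements at $x$ imply those at each $x+w$, with $C+1$ in place of $C$. So the shifts of this set form the required $Y$.

*Statement 2.* Let $S(i,j)$ be the set of curves of $\mathcal A$ passing through or below the grid vertex $(i,j)$. Then $|S(i,j)|=i$. Also $S(i,j)\subset S(i+1,j)$, because each curve of $\mathcal A$ crosses $D_j$ once, downwards.

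Put $\varphi(i,j)=|S(i,j)\cap E_1|$. Changing $i$ by one changes $\varphi$ by at most one. The increment $\varphi(i,j+1)-\varphi(i,j)$ counts the crossings of $E_1$ with $E_2$ that exchange the $i$th and $(i+1)$st curves of $\mathcal A$ between these two grid vertices. It is nonnegative and integrable. Thus (B) gives a number $\kappa$ with
$$|\varphi(x+(a,b))-\varphi(x)-\kappa b|\le|a|+o(|b|).$$
In particular, the rate $\kappa$ is the same at all shifts of $x$. The crossing of $e_1$ and $e_2$ is near $x$, so it gives a positive increment at one of these shifts. Hence $\kappa>0$.

Choose $C$ with $\kappa(C-1)>2$. Let $(w,w')$ be $((\rho,\rho),(-\rho,C\rho))$ or $((\rho,-C\rho),(-\rho,-\rho))$. For large $\rho$, the set $S(x+w')$ is smaller than $S(x+w)$ but contains more curves of $E_1$. So it has gained a curve of $E_1$ and lost a curve of $E_2$. The latter curve is below the former at time $T(w)$ and above it at time $T(w')$. Hence $T(w)<T(w')$. The other two inequalities follow symmetrically from $E_6$ and $E_7$.

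*Statements 1 and 3.* An inner curve that passes above $x+(\rho,-\rho)$ is above $D_{j-\rho}$ at all earlier times and above $A_{i+\rho}$ at all later times. So it misses $B(\rho)$. Likewise, an inner curve that passes below $x+(-\rho,\rho)$ misses $B(\rho)$. Every inner curve meeting the box therefore separates these two corners.

The corners are joined by a staircase of grid arcs through the vertices $x+(s,-s)$. Distinct grid arcs share no edge, so the number of edges in an arc is integrable. By (B) the staircase has $O(\rho)$ edges. Hence $O(\rho)$ inner curves meet $B(\rho)$.

Start at the crossing of $e_4$ and $e_5$, and walk $C'\rho$ steps backwards along $e_4$ to a vertex $p$. By (B), a positive proportion of the curves crossed belong to $E_5$, and a positive proportion to $E_3$. With a bounded number of exceptions, the former pass above $x$ and the latter below $x$.

So if the constant $C'$ is large enough, one of the former passes above the whole box and one of the latter passes below it. At the time $t_p$ of $p$, these two curves are in the opposite order. The box therefore lies after $t_p$, and by (S) its height at time $t$ is at most $t-t_p$.

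At most $C'\rho+O(1)$ curves separate $p$ from $x$. For $C>C'$ and large $\rho$ we thus have $p\in B(C\rho)$, and so $t_p\ge\tau(-C\rho)$. Walking forwards gives the other bound in statement 3.

Finally, the box lies in time between two vertices of $e_4$ that are contemporary with $x$. This gives statement 1. □

Let $Y_R$ be the set of $x\in Y$ for which statements 2 and 3 hold for all $\rho\ge R$. These sets increase to $Y$.

**Lemma 7**

1. *If $x\in Y_R$ and $\rho\ge R$, then $\operatorname{area}B(C\rho)\ge\frac12\Delta(\rho)^2$ and $\operatorname{area}B(\rho)\le\Delta(C\rho)^2$.*
2. *There is a constant $C_1$, depending only on $C$, such that almost every $x\in Y$ satisfies $\Delta(2\rho)\le C_1\Delta(\rho)$ for all large $\rho$.*

PROOF. 1. Let $x=(i,j)$ and $\tau(-\rho)\le t\le\tau(\rho)$. By Lemma 6(2), the vertical segments
$$[A_{i-\rho}(t),\,D_{j-\rho}(t)]\qquad\text{and}\qquad[D_{j+\rho}(t),\,A_{i+\rho}(t)]$$
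lie in $B(C\rho)$. By (S), their lengths are at least $t-\tau(-\rho)$ and $\tau(\rho)-t$ respectively. Integrating the first length gives the lower bound. The upper bound follows from Lemma 6(3).

2. Take $t=\tau(0)$ and apply Lemma 6(3) to these two segments. For $x\in Y_R$ and $\rho\ge R$ we obtain
$$\tau(\rho)-\tau(0)\le\tau(0)-\tau(-C^2\rho),\qquad \tau(0)-\tau(-\rho)\le\tau(C^2\rho)-\tau(0).\tag{4}$$

For almost every $x\in Y_R$, the integers $s$ with $x+(s,s)\in Y_R$ have positive density in both directions. So there is such an $s\le\rho$ with $s=\rho-o(\rho)$. Applying (4) there gives, for large $\rho$,
$$\tau(s+\lfloor\rho/C^2\rfloor)-\tau(s)\le\tau(s)-\tau(s-\rho)\le\Delta(\rho).$$
The symmetric estimate holds near $-\rho$. Hence $\Delta(\lceil(1+\frac1{2C^2})\rho\rceil)\le3\Delta(\rho)$ for all large $\rho$. A number of repetitions depending only on $C$ proves the claim. □

The last step is a discrete form of the length–area method of conformal geometry (see Ahlfors [1]).

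**Theorem 3** *For every $\varepsilon>0$ there is an $n_0$ such that every instance with $n\ge n_0$ costs having increasing differences satisfies $b(I)\le\varepsilon n^2$ and $r(I)\le\varepsilon n^2$.*

PROOF. We first refute the assumption made before Lemma 4. Constants in $O(\cdot)$ below depend only on $C$.

Fix a small $\beta>0$. Call $y$ *good* if $y\in Y_R$ and the time span of $B_y(2R)$ contains at most $K$ vertices, and call it *bad* otherwise. By Lemma 6(1), we can choose $R$ and then $K$ so that the bad part of $Y$ has measure at most $\beta\mu(Y)/4$.

Let $k$ be a large power of two, and put $\rho=\lfloor k/C\rfloor$ and $Q_0=\{-k,\dots,k-1\}^2$. By Markov's inequality and Lemma 7(2), there is a good vertex $x$ such that at most a fraction $\beta$ of $x+Q_0$ is bad, and
$$\Delta(3C^2k)=O(\Delta(\rho)).\tag{5}$$
We identify $w$ with $x+w$ and put $\delta(w)=T(w+(1,0))-T(w)$. By Lemma 6(2), each row $b$ with $|b|\le\rho$ satisfies $T(k,b)-T(-k,b)\ge\Delta(\rho)$. Therefore
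$$\sum_{w\in Q_0}\delta(w)\ge2\rho\,\Delta(\rho).\tag{6}$$

Partition the bad points of $Q_0$ into maximal dyadic squares containing no good point. If such a square $Q$ has side $\sigma$, its parent contains a good point $y$, and both $Q$ and $Q+(1,0)$ lie in $y+[-2\sigma,2\sigma]^2$. We bound the sum in (6) by considering two cases.

*Case 1: $w$ is good, or lies in a square of side less than $R$.* The interval $[T(w),T(w)+\delta(w)]$ then contains at most $K$ vertices. These intervals start at distinct vertices, so no time belongs to more than $K$ of them. Their total length is at most $K\Delta(k)$.

*Case 2: $w$ lies in a square of side $\sigma\ge R$.* Associate with each grid vertex $(i,j)$ the cell between $A_i$ and $A_{i+1}$ and between $D_{j+1}$ and $D_j$. Let $a(w)$ be the area of the part of the cell of $w$ that lies in $B(3Ck)$. By Lemma 7(1), $\|a\|_1\le\Delta(3C^2k)^2$.

Let $a^*(w)$ be the largest average of $a$ over a square centered at $w$. The Hardy–Littlewood maximal inequality on $\mathbb Z^2$ states that $a^*>s$ at no more than $9\|a\|_1/s$ points. So the $m$th largest value of $a^*$ is at most $9\|a\|_1/m$. As $Q_0$ has at most $4\beta k^2$ bad points,
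$$\sum_{w\in Q_0\text{ bad}}\sqrt{a^*(w)}\le12\sqrt\beta\,k\,\Delta(3C^2k).\tag{7}$$

The sum of $\delta$ over $Q$ telescopes along the rows, and is at most $\sigma\Delta_y(2\sigma)$. The box $B_y(2C\sigma)$ lies in $B(3Ck)$, and by Lemma 7(1) its area is at least $\frac12\Delta_y(2\sigma)^2$. Its cells are within distance $O(\sigma)$ of every $w\in Q$. Hence $\Delta_y(2\sigma)=O(\sigma\sqrt{a^*(w)})$ for every $w\in Q$, and so
$$\sum_{w\in Q}\delta(w)=O\Big(\sum_{w\in Q}\sqrt{a^*(w)}\Big).$$

Combining the two cases with (5), (6) and (7), and dividing by $\Delta(\rho)>0$, we find
$$2\lfloor k/C\rfloor=O(K+\sqrt\beta\,k).$$
This is false if $\beta$ is chosen small in terms of $C$, and $k$ is then chosen large. Thus paths have $o(n^2)$ turns in all simple arrangements whose differences are strictly increasing and onto. By Proposition 3, $b(I)$ and $r(I)$ are $o(n^2)$ for such costs.

Now let $I$ be any instance with increasing differences. Extend its costs by constants outside the parameter interval. Add $\eta et$ to $c_e(t)$, together with a small generic constant. The result is an arrangement of the kind just treated.

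Let these perturbations tend to zero. The costs and the optimal value functions converge uniformly on the original interval. Along a subsequence, the cut points of Definition 3 converge, and the lists of elements and solutions assigned to the pieces stay fixed. The limiting cuts are valid for $I$, so $I$ obeys the same bounds. □

## 5. Conclusion

We have determined the worst-case order of the number of breakpoints, and of reoptimizations, for generic min-max problems with single-crossing costs. A fixed fraction of all changes in the order of the costs can force a new optimal solution, even when the problem is easy for each value of the parameter. The same construction settles the order of the longest monotone path in a pseudoline arrangement. With increasing differences the fraction must tend to zero, although it can be as large as $\Omega(1/\log^8n)$.

Our proof of Theorem 3 supplies no rate, and it would be of interest to know whether $O(n^2/\log^c n)$ holds for some $c>0$. The lower bounds do not apply to linear costs, for which we have not determined the exact order. Nor do they show that a classical problem, such as the bottleneck traveling salesperson problem, attains the generic bound.
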